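# AN INDEX RULE IS OPTIMAL UP TO A BOUNDED SHIFT IN SINGLE SERVER TREE NETWORKS WITH CONVEX COSTS OF A COMMON DEGREE

Claude

*Autonomous unpublished manuscript*

We study the non-idling, nonpreemptive control of one server in a network with Poisson arrivals, general service times with exponential tails, and routes that may branch but do not merge. The multiclass M/G/1 queue is a special case. The holding cost is a sum of convex nondecreasing functions of the queue lengths, whose second derivatives grow like a common nonnegative power. We prove that all discount optimal and Blackwell optimal policies agree with an explicit index rule, a generalized $c\mu$ rule, outside strips of bounded width around its switching surfaces. The width is uniform over interest rates up to one and loads up to one, as long as the external arrival rates stay away from zero. For quadratic costs we locate the true switching surface between two queues with external arrivals, with an error that is exponentially small away from ties with a third queue. We deduce conditions for strong Blackwell optimality. For two exponential classes with quadratic costs it fails if the switching line has irrational slope, and it holds if the slope is rational and the line contains no lattice point.

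## 1. Introduction

For linear holding costs, the control of one server attending several queues was settled in the seventies. Klimov [17] showed that a fixed priority order minimizes the average cost in a network with random routing. Harrison [14] and Tcha and Pliska [22] treated discounting. Dekker and Hordijk [8] proved that Klimov's network, with exponential service tails, has a Blackwell optimal policy for every nondecreasing holding cost of polynomial growth. Their theorem does not say what this policy is. Nor does it give strong Blackwell optimality, the original property of Blackwell [3] that one policy is optimal for all small interest rates.

For convex costs the natural candidate is the generalized $c\mu$ rule, which serves the queue where the cost can be reduced fastest. It goes back to Haji and Newell [13], and with routing it becomes a back-pressure rule, cf. Tassiulas and Ephremides [21]. Van Mieghem [23], Mandelbaum and Stolyar [18] and Dai and Lin [7] proved that such rules are asymptotically optimal in heavy traffic. Meyn [19] and Bäuerle [2] related optimal network control to fluid models. These results concern the leading term of the cost, which is the same for many different policies. They do not determine the optimal action in a given state. With two servers the fluid switching curve can even need a logarithmic correction, cf. Gajrat, Hordijk and Ridder [10].

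At a fixed load one has the index heuristics of Ansell et al. [1] and Glazebrook, Lumley and Ansell [11]. Gurushankar et al. [12] recently found the best nondecreasing index policy for a two-class model with age-dependent costs. We know of no result that places the exact optimal policy for $K$ unequal convex costs within a bounded distance of an explicit rule.

This paper gives such a result. We assume that every queue has a single source of jobs, and that the cost is separable and convex with a common growth degree $p\geq 2$.

* Theorem 3.5 states that whenever an optimal policy serves a queue, adding a bounded number of jobs to that queue would give it the largest index. The bound does not deteriorate as the state grows, the interest rate vanishes or the load tends to one.
* Theorem 4.2 computes the remaining shift for quadratic costs and two queues with external arrivals. It is the difference of the expected maxima of two random walks.
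* Theorems 5.1 and 5.2 show that the Blackwell optimal policies of [8] are usually not strongly Blackwell optimal in this model. For two exponential classes and quadratic costs, the answer depends on whether one ratio of the data is rational. (For a positive result in a one-dimensional queue, see Kanavetas, Koopmans and Spieksma [15].)

We do not treat merging routes or costs of unequal degrees, and our constants are not explicit.

Several tools are borrowed. Interchanging two services is the classical argument for linear costs, cf. Buyukkoc, Varaiya and Walrand [6]. The independence of the final state from the order of the services is the abelian property, cf. Bond and Levine [4]. Brézis and Evans [5] reduced a Bellman equation with two operators to a monotone problem, and section 4 combines a reduction of this kind with the familiar $L^1$ contraction argument. Kemperman [16] applied Wiener–Hopf factors to a random walk with two regimes. The main new step is the comparison of policies in section 3.

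Section 2 introduces the model and derives an interchange identity. Section 3 proves the bounded shift. Section 4 treats quadratic costs, and section 5 strong Blackwell optimality.

## 2. The model and the interchange identity

One server attends $K\geq2$ queues. External jobs join queue $k$ according to a Poisson process $N_k$ with rate $\lambda_k\geq0$. A service at queue $k$ takes a time $S_k>0$ with mean $\beta_k$. The job then moves to queue $l$ with probability $r_{kl}$, or leaves. Let $R=(r_{kl})$, and let $\zeta_k$ be the resulting change of state, either $e_l-e_k$ or $-e_k$. Arrivals, service times and routes are independent.

The right-continuous vector $X(t)$ counts the jobs, including the one in service, and $|\cdot|$ is the $\ell^1$ norm. The *epochs* are time zero, the service completions and the arrivals to an empty network. At each epoch with jobs present, a *policy* chooses a nonempty queue and serves one job without interruption. It may use the entire past.

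ASSUMPTION 1

(a) Each $S_k$ has a finite exponential moment.

(b) Each queue $l$ has exactly one source. Either $\lambda_l>0$ and $r_{kl}=0$ for all $k$, in which case $l$ is called an *entrance*, or $\lambda_l=0$ and $r_{kl}>0$ for exactly one $k$, with $k<l$.

(c) The throughputs $\gamma=(I-R^T)^{-1}\lambda$ satisfy $\rho\equiv\sum_k\gamma_k\beta_k\leq1$.

ASSUMPTION 2

The cost rate is $h(x)=\sum_kh_k(x_k)$, where $h_k\in C^2[0,\infty)$ and $h_k,h_k',h_k''\geq0$. There is a real $p\geq2$ such that each ratio $h_k''(y)/y^{p-2}$ lies between two positive constants for all large $y$.

Positive constants, such as $c$, $C$ and those in $O(\cdot)$, may depend on $h$, $R$, the service distributions and a positive lower bound for the arrival rates at the entrances. They do not depend on the state, on the interest rate $s\in(0,1]$, or in any other way on the arrival rates. In particular $\gamma_k\geq c$.

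Let $v^\pi(x)=E\int_0^\infty e^{-st}h(X(t))\,dt$ and $v=\inf_\pi v^\pi$. For fixed $s$ these functions grow polynomially, because $|X(t)|\leq|x|+|N(t)|$. For $x_k\geq1$ put $\Delta_k=N(S_k)+\zeta_k$ and

$$\kappa_k(x)=E\int_0^{S_k}e^{-st}h(x+N(t))\,dt,\qquad P_ku(x)=E[e^{-sS_k}u(x+\Delta_k)].$$

The *loss* of action $k$ is

$$A_k=\kappa_k+P_kv-v.$$

The discounted optimality equation, cf. Schäl [20], says that $\min_kA_k(x)=0$ for $x\neq0$. Suppose that $\pi$ starts its services at times $T_i$ in queues $k_i$. A telescoping sum gives

$$v^\pi(x)-v(x)=E\sum_ie^{-sT_i}A_{k_i}(X(T_i)).\tag{2.1}$$

We call action $k$ *$s$-optimal* in $x$ if $A_k(x)=0$.

For $\rho<1$ we follow [8]. A stationary deterministic policy $f$ is *Blackwell optimal* if, for each $x$ and each such policy $f'$, we have $v^f(x)\leq v^{f'}(x)$ for all sufficiently small $s$. It is *strongly Blackwell optimal* if $v^f=v$ on an interval $0<s\leq s_0$. An action is called *$0$-optimal* in $x$ if some Blackwell optimal policy takes it there.

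Put $\phi_k=Ee^{-sS_k}$ and $b_k=(1-\phi_k)/(s\phi_k)$, with $b_k=\beta_k$ at $s=0$. Then $c\leq b_k\leq C$ and $b_k=\beta_k+O(s)$. The *index* of queue $k$ is

$$\psi_k(x)=\frac1{b_k}\Big[h_k'(x_k)-\sum_lr_{kl}h_l'(x_l)\Big].\tag{2.2}$$

For $R=0$ and $s=0$ this is the generalized $c\mu$ index. Define

$$\psi^*=\max_k\psi_k,\qquad \omega(x)=(1+|x|)^{p-2},\qquad g_k(x)=\frac{\psi^*(x)-\psi_k(x)}{\omega(x)}.$$

We call $g_k$ the *gap* of queue $k$. Roughly, it counts the jobs by which queue $k$ falls short of the largest index.

LE&#77;MA 2.1

(a) The index $\psi_k(X(t))$ can decrease only at a service completion in queue $k$.

(b) $|\psi_k(x)-\psi_k(y)|\leq C|\nabla h(x)-\nabla h(y)|\leq C(\omega(x)+\omega(y))|x-y|$.

(c) $\psi_k(x)\leq C(1+x_k)^{p-1}$, and $\psi^*(x)\geq c|x|^{p-1}$ for $|x|\geq C$.

*Proof*

The index decreases only if $x_k$ decreases, or if some $x_l$ with $r_{kl}>0$ increases. By assumption 1(b), both require a completion in queue $k$. The other assertions follow from assumption 2 and from $\nabla h=(I-R)^{-1}(b_k\psi_k)_k$, where $(I-R)^{-1}\geq0$. □

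For $j\neq k$ and $x_j,x_k\geq1$, let

$$Y_{jk}=(\kappa_k+P_k\kappa_j)-(\kappa_j+P_j\kappa_k).$$

This is the saving, during two services, obtained by serving $j$ before $k$.

LEMMA 2.2

For $j\neq k$ and $x_j,x_k\geq1$,

$$(I-P_j)A_k-(I-P_k)A_j=Y_{jk},\tag{2.3}$$

$$Y_{jk}(x)=\phi_j\phi_kb_jb_k\,[\psi_j(x)-\psi_k(x)]+O(\omega(x)).\tag{2.4}$$

*Proof*

Equation (2.3) follows from $P_jP_kv=P_kP_jv$. Put $h^j(y)=h(y)-Eh(y+\zeta_j)$. Using the same arrivals for both orders gives

$$Y_{jk}(x)=E\int_{S_j}^{S_j+S_k}e^{-st}h^j(x+N(t))\,dt-E\int_{S_k}^{S_j+S_k}e^{-st}h^k(x+N(t))\,dt.\tag{2.5}$$

Now $h^j=b_j\psi_j+O(\omega)$ and $E\int_{S_j}^{S_j+S_k}e^{-st}dt=\phi_j\phi_kb_k$. Lemma 2.1(b) yields (2.4). □

We realize all policies on one probability space. They share the arrival process. The $m$th service at queue $l$, called service $(l,m)$, has the same duration $S_{l,m}$ and the same route $\zeta_{l,m}$ under every policy. Let $\eta\geq1$ be the least number such that, for all $l$, $t$ and $n$,

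$$|N(t)-\lambda t|\leq\eta+t^{3/5},\qquad \Big|\sum_{m\leq n}(S_{l,m}-\beta_l)\Big|+\Big|\sum_{m\leq n}(\zeta_{l,m}-E\zeta_l)\Big|\leq\eta+n^{3/5}.$$

The maximal moment inequalities for centred sums give, for every $q\geq2$,

$$P(\eta>u)\leq C_q\sum_{n\geq0}(n+1)^{q/2}(u+n^{3/5})^{-q},\qquad u\geq 1.$$

Hence all moments of $\eta$ are bounded. Write $\varepsilon(t)=\eta+t^{3/5}$, and let $n_l(t)$ be the number of services completed at queue $l$ by time $t$.

LEMMA 2.3

Under every policy, with $X(0)=x$ and $z=1+|x|$,

$$X(t)-x=(I-R^T)(\gamma t-n(t))+O(\varepsilon(t)),\tag{2.6}$$

$$\beta\cdot(n(t)-n(u))=t-u+O(\varepsilon(t))\quad\text{if the server is busy on }(u,t),\tag{2.7}$$

$$|X(t)|+|n(t)-\gamma t|\leq C(z+\varepsilon(t)).\tag{2.8}$$

A service begun by time $t$ lasts at most $C\varepsilon(t)$. Moreover, for $u\leq t$,

$$|n(t)-n(u)|+|X(t)-X(u)|\leq C(t-u+\varepsilon(t)).$$

*Proof*

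The completed services last at most $t$ in total, so $|n(t)|\leq C(t+\eta)$. All assertions except (2.8) then follow from the definition of $\eta$.

Let $w=(I-R)^{-1}\beta>0$. If $X(t)\neq0$, let $u$ be the start of the current busy period. By (2.6) and (2.7),

$$w\cdot(X(t)-X(u))=(\rho-1)(t-u)+O(\varepsilon(t)).$$

Since $|X(u)|\leq z$, this bounds $|X(t)|$. Equation (2.6) gives the rest of (2.8). □

LEMMA 2.4

Let $x_j\geq1$. Run a stationary $s$-optimal policy from $x$, and let $\tau$ be the time at which it first starts a service at queue $j$. For every stopping index $\iota$ with $T_\iota\leq\tau$,

$$A_j(x)\leq E\Big[-\sum_{i<\iota}e^{-sT_i}Y_{jk_i}(X(T_i))+e^{-sT_\iota}A_j(X(T_\iota))\Big].\tag{2.9}$$

Moreover,

$$A_j(x)\leq C(1+|x|)^p.\tag{2.10}$$

*Proof*

Where $A_k=0$, equation (2.3) gives $A_j\leq P_kA_j-Y_{jk}$. By (2.8), the time $\tau$, the number of services before it and the sizes of the states visited are all at most $C(z+\eta)$. We may therefore iterate the inequality and use dominated convergence, which proves (2.9).

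For $T_\iota=\tau$ the last term of (2.9) vanishes. Since $|Y_{jk}(y)|\leq C(1+|y|)^{p-1}$, we obtain (2.10). □

LEMMA 2.5

Let $\rho<1$. If $k$ is $0$-optimal in $x$, then $A_k(x)\to0$ as $s\downarrow0$.

*Proof*

We use theorems 2.4 and 3.4, inequality (2.31) and section 4 of [8]. They give, for stationary deterministic $f$, a convergent Laurent series

$$v^f(x)=s^{-1}V^{(-1)}(f)+V^{(0)}(f)+O(s).$$

For the given $x$ and arrival rates, the remainder is uniform in $f$. The coefficients are continuous on the compact set of such policies.

Let $f$ be Blackwell optimal with $f(x)=k$, and let $f_s$ be $s$-optimal. Any limit point $f'$ of $f_s$ as $s\downarrow0$ has $V^{(-1)}(f')=V^{(-1)}(f)$, and hence $V^{(0)}(f')\geq V^{(0)}(f)$. Also $V^{(-1)}(f_s)\geq V^{(-1)}(f)$. It follows that $v^f(x)-v(x)\to0$. By (2.1), this difference is at least $A_k(x)$. □

## 3. Analysis of the optimal policies

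By (2.9), a queue has a small loss if the optimal policy serves it soon. We shall show that the optimal policy is unlikely to neglect a queue with a small gap. The proof uses a provisional bound on all losses and returns a better one. Iteration then gives the theorem.

Fix $s>0$, a state $x$ and a queue $j$ with $x_j\geq1$. Write $z=1+|x|$ and $\omega=\omega(x)$. By (2.8) there is a constant $C_1\geq1$ such that, under every policy,

$$1+|X(t)|\leq C_1z\qquad\text{if }\eta\leq z\text{ and }t\leq z^{3/2}.\tag{3.1}$$

The provisional bound, with parameters $H\geq1$ and $L$, is

$$A_l(y)\leq H\omega(y)(L+g_l(y))^2\qquad\text{whenever }1+|y|\leq C_1z,\ y_l\geq1.\tag{3.2}$$

Through lemma 3.3 we assume (3.2) and

$$g_j(x)\leq L\leq\delta z,\tag{3.3}$$

with $L$, and hence $z$, sufficiently large. Constants that depend on $H$ are written $C_H$.

Constants $C_2$, $C_3\geq2$ and $C_4\geq1$ will be chosen, in this order, in the proof of lemma 3.2. We take $\delta\leq1$ so small that (3.3) implies $C_3L\omega\leq\psi^*(x)/2$. Put

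$$T=C_4L,\qquad \bar L=L+\eta^4,\qquad G=\{\eta^2\leq L\}.$$

Note that $G\subset\{\eta\leq z\}$ and $\varepsilon(t)\leq2(\bar L+t)^{3/5}$. Define a level $\nu\geq\psi^*(x)/2$ as follows.

* *Case I:* if $g_l(x)\leq C_3L$ for all $l$, then $\nu=\psi^*(x)$.
* *Case II:* otherwise, $\nu=\psi^*(x)-2L\omega$.

We use (3.2) in the following form. If $1+|y|\leq C_1z$, $y_l\geq1$ and $\nu-\omega d\leq\psi_l(y)\leq\psi^*(y)\leq\nu+\omega d$, then

$$A_l(y)\leq C_H\,\omega(L+d)^2.\tag{3.4}$$

Indeed, if $\omega d\leq\nu/2$, then $|y|\geq cz$ by lemma 2.1(c), and (3.2) applies. Otherwise $d\geq cz$, and (2.10) applies.

LEMMA 3.1

Let $\eta\leq z$ and $u\leq t\leq z^{3/2}$, and let the server be busy on $(u,t)$. Let $d\geq0$, and let $J$ be a set of queues with

$$\psi_l(X(t))\geq\max\{\psi_l(X(u))-\omega d,\ \psi^*(x)/4\},\qquad l\in J.$$

Suppose that every queue outside $J$ has at most one completion in $(u,t]$. Then $|X(t)-X(u)|\leq C(d+\varepsilon(t))$. If some queue lies outside $J$, then also $t-u\leq C(d+\varepsilon(t))$.

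*Proof*

Write $\Delta$ for increments from $u$ to $t$. For $l\notin J$ we have $\Delta X_l\geq-1$ and $\Delta h_l'\geq-C\omega$. For $l\in J$ we use

$$\Delta h_l'=b_l\Delta\psi_l+\sum_{m>l}r_{lm}\Delta h_m'.$$

Downward induction on $l$ gives $\Delta h_l'\geq-C\omega(d+1)$. For $l\in J$ we also have $X_l(t)\geq cz$, and $h_l''\geq c\omega$ on $[cz,C_1z]$. Thus $\Delta X_l\geq-C(d+1)$ for every $l$.

Put $y=\gamma(t-u)-\Delta n$. By (2.6) and $(I-R^T)^{-1}\geq0$, each component of $y$ is at least $-C(d+\varepsilon(t))$. By (2.7) and $\rho\leq1$, we have $\beta\cdot y\leq C\varepsilon(t)$. Hence $|y|\leq C(d+\varepsilon(t))$.

The first assertion now follows from (2.6). The second follows from $y_k\geq\gamma_k(t-u)-1$ for $k\notin J$. □

We next construct two policies. Run a stationary $s$-optimal policy $f$ from $x$, and let $\tau$ be as in lemma 2.4. Let $\sigma$ be its first epoch $t$ at which one of the following holds:

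* the network is empty;
* $t\geq z^{6/5}$;
* $t\geq T$ and $\psi^*(X(t))\leq\nu+\omega t^{9/10}$.

The *list* is the ordered sequence of services $(l,m)$ that $f$ completes by time $\sigma$.

*Policy $\pi^2$* acts as follows as long as some listed service has not been performed. If $\psi^*>\nu$ in its own state, it serves the first queue of largest index. Such a service is called *urgent*, and it may or may not be listed. If $\psi^*\leq\nu$, it performs the first missing service of the list. Let $\sigma'$ be the time at which the list has been completed. From then on $\pi^2$ uses $f$.

*Policy $\pi^1$* uses $f$ until $\sigma$. It then performs the unlisted services that $\pi^2$ performs before $\sigma'$, in the same order. After that it uses $f$.

Both are admissible policies. Suppose that at an epoch $t$ of $\pi^2$ the first missing service is $(l,m)$, and that $f$ starts it at time $t'$. Policy $\pi^2$ has performed all earlier listed services, so $t'\leq t$. The path of $f$ up to $t'$ is therefore determined by what $\pi^2$ has observed. In the same way $\pi^2$ can recognize the end of the list.

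Compared with $f$ at time $t'$, policy $\pi^2$ at time $t$ has equally many completions at $l$. It has at least as many arrivals, and at least as many completions at each other queue. Hence queue $l$ is nonempty. Urgent services are available by lemma 2.1(c).

The same argument, with the roles reversed, applies to $\pi^1$ after $\sigma$. It also shows that there are no unlisted services if $f$ has emptied the network at $\sigma$.

Superscripts 1 and 2 refer to these policies. Both are busy until $\sigma'$ and have then performed the same services. Their paths therefore coincide from $\sigma'$ onwards.

For $t<\sigma'$ some queue has $n_l^2(t)<n_l^1(\sigma)$, so (2.8) gives $\sigma'\leq C(\sigma+z+\eta)$. Since $\sigma\leq z^{6/5}+C\varepsilon(z^{6/5})$,

$$\sigma\leq\sigma'\leq C(z^{6/5}+\eta).\tag{3.5}$$

Thus (3.1) applies up to time $\sigma'$ when $\eta\leq z$. Finally, put

$$\ell(t)=\max\{\nu,\psi^*(X^2(t))\},\qquad \Lambda=\sum_{\sigma\leq T_i<\sigma'}e^{-sT_i}A_{k_i}(X^1(T_i)),$$

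where the sum runs over the services of $\pi^1$.

LEMMA 3.2

The following hold on $\{\eta\leq z\}$.

(a) If $u\leq t<\sigma'$ and $u$ is an epoch of $\pi^2$, then $\ell(t)\leq\ell(u)+C\omega\varepsilon(t)$.

(b) If $t<\sigma'$ and $n_l^2(t)>n_l^1(t)$, then $\psi_l(X^2(t))\geq\ell(t)-C\omega\varepsilon(t)$.

(c) On $G$ we have $\ell(t)\leq\nu+C\omega\varepsilon(t)$ for $T/2\leq t<\sigma'$.

(d) On $G\cap\{\tau>T\}$ we have $\sigma\geq T$, and $\psi^*(X^1(t))\geq\nu+\omega L$ for $T/2\leq t\leq T$.

(e) With $d=(\bar L+\sigma)^{9/10}$, we have $\sigma'-\sigma\leq Cd$ and $\Lambda\leq C_H\,\omega e^{-s\sigma}d(L+d)^2$.

*Proof*

We repeatedly use lemma 2.1: a completion at queue $l$ lowers $\psi_l$ by at most $C\omega$, and nothing else lowers it.

(a) Let $u'$ be the last epoch in $[u,t]$ with $\ell(u')\leq\ell(u)$. Every service started in $(u',t]$ is urgent, with an index above $\ell(u)\geq\psi^*(X^2(u'))$. Let $J$ be the set of queues of these services. Lemma 3.1, with $d=C$, gives $|X^2(t)-X^2(u')|\leq C\varepsilon(t)$, and (a) follows.

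(b) Consider the last service that $\pi^2$ has completed at queue $l$. If it were not urgent, it would be listed and $f$ would have started it no later than $\pi^2$. Then $\pi^1$ would have completed it by time $t$, a contradiction. So it was urgent, and $\psi_l=\ell$ at its start. Now use (a).

(c) In case I, apply (a) with $u=0$. In case II, choose $k$ with $g_k(x)>C_3L$. Let $u$ be the first epoch of $\pi^2$ at which $\ell=\nu$, or queue $k$ is chosen, or the list is complete.

All earlier services are urgent and none is at queue $k$. Lemma 3.1, with $d=2L+C$, gives $u+|X^2(u)-x|\leq C(L+\varepsilon(u))$. On $G$ this implies $u+|X^2(u)-x|\leq C_2L$.

Choose $C_3$ so large that this forces $\psi_k(X^2(u))<\nu$. A service at queue $k$ at time $u$ then cannot be urgent. Hence $\ell(u)=\nu$ or $u=\sigma'$. Take $C_4\geq2C_2$ and use (a).

(d) Queue $j$ is nonempty until $T$, and $T\leq z^{6/5}$, so $\sigma\geq T$. In case II, we have $\psi_j(X^1(t))\geq\psi_j(x)\geq\nu+\omega L$ for $t\leq T$.

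In case I, suppose that $\psi^*(X^1(t))<\nu+\omega L$. Then no index has risen by more than $(C_3+1)\omega L$. Since $(I-R)^{-1}\geq0$, no derivative $h_l'$ has risen by more than $C\omega L$. All $x_l$ are at least $cz$ in this case, so $X_l^1(t)-x_l\leq CL$ for all $l$.

Now (2.6) and $n_j^1(t)=0$ give $\gamma_jt\leq C(L+\varepsilon(t))$. On $G$ this implies $t\leq CL$, which excludes $t\geq T/2$ once $C_4$ is large.

(e) We may assume $\sigma'>\sigma$, so that $X^1(\sigma)\neq0$. Then

$$\psi^*(X^1(\sigma))\leq\nu+\omega\sigma^{9/10}.$$

This also holds if $\sigma\geq z^{6/5}$, because $\psi^*\leq C\omega z$ by (3.1).

Let $J$ be the set of queues with unlisted services. For $l\in J$, the last service of $\pi^2$ at $l$ before $\sigma'$ is urgent. Therefore $\psi_l(X^1(\sigma'))\geq\nu-C\omega$. The service that $\pi^2$ completes at $\sigma'$ is listed, so its queue is not in $J$.

Lemma 3.1, applied to $\pi^1$ on $[\sigma,\sigma']$, gives $\sigma'-\sigma\leq C(\sigma^{9/10}+\varepsilon(\sigma'))$. Hence $\sigma'-\sigma\leq Cd$.

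By lemma 2.3, this interval contains at most $Cd$ services, and all its states are within $Cd$ of both end states. Thus (3.4), with $Cd$ in place of $d$, bounds every term of $\Lambda$. □

LEMMA 3.3

$e^{-sT}P(G,\ \tau>T)\leq C_HL^{-1/19}$.

*Proof*

Let $W^i(t)$ be the sum of $\zeta_{l,m}-E\zeta_l$ over the services completed by $\pi^i$ up to time $t$. Put

$$M(t)=\nu\,b\cdot(n^2(t)-n^1(t))+\nabla h(x)\cdot(W^1(t)-W^2(t)).$$

This vanishes for $t\geq\sigma'$. We claim that $E\int_0^\infty e^{-st}M(t)\,dt=0$.

For the terms $W^i$ this holds because a route is independent of the completion time of its service. For the first term, the identity $b_l\phi_l=E\int_0^{S_l}e^{-st}dt$ gives

$$E\int_0^\infty e^{-st}\,b\cdot n^i(t)\,dt=\frac1s\,E\int_0^\infty e^{-st}\,1\{X^i(t)\neq0\}\,dt.$$

The right side is the same for both policies, which proves the claim.

By (2.1), $v^{\pi^1}(x)=v(x)+E\Lambda$ and $v^{\pi^2}(x)\geq v(x)$. Consequently $EZ\leq0$, where

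$$Z=\int_0^{\sigma'}e^{-st}\big[h(X^1)-h(X^2)-M\big]\,dt-\Lambda.$$

We bound $Z$ from below on each path. If $\eta>z$, then (3.5), lemma 2.3 and (2.10) give $|Z|\leq C\eta^q$ for a fixed $q$. Assume from now on that $\eta\leq z$.

Let

$$\mathcal B=h(X^1)-h(X^2)-\nabla h(X^2)\cdot(X^1-X^2).$$

We have $0\leq h_l''\leq C\omega$ on $[0,C_1z]$. Integrating $h_l'$ in each coordinate therefore gives

$$\mathcal B\geq\frac c\omega|\nabla h(X^1)-\nabla h(X^2)|^2\geq\frac c\omega\big(\psi^*(X^1)-\psi^*(X^2)\big)^2.\tag{3.6}$$

Further, $X^1-X^2=\sum_l(n_l^1-n_l^2)E\zeta_l+W^1-W^2$ and $\nabla h\cdot E\zeta_l=-b_l\psi_l$. Hence

$$\begin{aligned}h(X^1)-h(X^2)-M={}&\mathcal B+\sum_lb_l\big(\psi_l(X^2)-\ell\big)(n_l^2-n_l^1)\\&+\big(\nabla h(X^2)-\nabla h(x)\big)\cdot(W^1-W^2)\\&+(\ell-\nu)\,b\cdot(n^2-n^1).\end{aligned}$$

In the sum, the terms with $n_l^2\leq n_l^1$ are nonnegative. The others are at least $-C\omega\varepsilon(t)(t+\eta)$, by lemma 3.2(b). The second line has the same lower bound, by lemmas 2.1(b) and 2.3.

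Consider the third line. For $t\leq T$, lemma 3.2(a) gives $0\leq\ell-\nu\leq C\omega\bar L$. Also, (2.7) and $b=\beta+O(s)$ give $|b\cdot(n^2-n^1)|\leq C\varepsilon(t)+Cs\bar L$. For $T\leq t<\sigma'$ we use $|n^i|\leq C(t+\eta)$ and

$$0\leq\ell(t)-\nu\leq C\omega(\bar L+t)^{3/5}.\tag{3.7}$$

On $G$, inequality (3.7) follows from lemma 3.2(c). Off $G$ it follows from lemma 3.2(a), since then $L<\eta^2\leq\bar L^{1/2}$. Altogether,

$$h(X^1)-h(X^2)-M\geq\mathcal B-C\omega(\bar L+t)^{8/5}-C\omega s\bar L^2.\tag{3.8}$$

The last term contributes at most $C\omega\bar L^2$ to the discounted integral.

The term $\mathcal B\geq0$ is large on two disjoint intervals. First, on $G\cap\{\tau>T\}$, inequality (3.6) and lemma 3.2(c),(d) give $\mathcal B\geq c\omega L^2$ on $[T/2,T)$.

Second, let $C_5$ be a large constant and $C_5\bar L\leq t<\sigma$. The last epoch of $f$ up to time $t$ is at least $t/2\geq T$, and the stopping condition fails there. By lemma 2.1(a),

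$$\psi^*(X^1(t))\geq\nu+\omega(t/2)^{9/10}.$$

With (3.6) and (3.7), this gives $\mathcal B\geq c\omega t^{9/5}$. As $L$ is large, half of this amount absorbs the middle term of (3.8).

Put $y=\bar L+\sigma$. Integrating (3.8), and using lemma 3.2(e) for $\Lambda$ and for the interval $[\sigma,\sigma']$, we obtain

$$\begin{aligned}Z/\omega\geq{}&cL^3e^{-sT}1\{G,\ \tau>T\}-C\bar L^{13/5}\\&+e^{-s\sigma}\Big[c\,y^{14/5}1\{\sigma\geq2C_5\bar L\}-C_H\,y^{9/10}\bar L^2-C_H\,y^{27/10}\Big].\end{aligned}$$

The bracket is nonnegative when $y$ exceeds a sufficiently large multiple of $\bar L^{20/19}$. Otherwise it is at least $-C_H\bar L^{56/19}$. Since $\omega\geq1$ and $\eta$ has bounded moments, $EZ\leq0$ implies

$$cL^3e^{-sT}P(G,\ \tau>T)\leq C_HL^{56/19}.\qquad\square$$

LEMMA 3.4

There are a constant $C_0\geq1$, independent of $H$, and a constant $L_0(H)$ with the following property. If (3.2) holds and $L\geq\max\{L_0(H),g_j(x)\}$, then $A_j(x)\leq C_0\,\omega(x)L^2$.

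*Proof*

If $L>\delta z$, use (2.10). Otherwise apply (2.9), stopping at $\tau$ or at the first epoch after $T$, whichever comes first.

The sum in (2.9) has at most $C(L+\eta)$ terms. Every state involved, including the last, is within $C(L+\eta)$ of $x$. By (2.4) and $g_j(x)\leq L$, each term $-Y_{jk_i}$ is at most $C\omega\eta^{p-2}(L+\eta)$. The expected sum is therefore at most $C\omega L^2$.

The last term of (2.9) vanishes unless $\tau>T$. If $\eta\leq z$, it is at most $C_H\,\omega e^{-sT}(L+\eta)^2$ by (3.4). If $\eta>z$, it is at most $C\eta^p$ by (2.10). Its expectation over the complement of $G$ is thus at most $C_H\omega$. Lemma 3.3 now gives

$$A_j(x)\leq\omega\big(CL^2+C_HL^{2-1/19}+C_H\big).$$

For large $L$ this is at most $2C\omega L^2$. □

We can now prove the main result.

THEOREM 3.5

Under assumptions 1 and 2 there are positive constants $B$, $c$ and $C$ such that, for all $0<s\leq1$ and all $x$ and $k$ with $x_k\geq1$,

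$$c\,(g_k(x)-B)\leq\frac{A_k(x)}{\omega(x)}\leq C(1+g_k(x))^2.\tag{3.9}$$

Consequently every $s$-optimal action $k$ satisfies

$$\psi_k(x)\geq\max_l\psi_l(x)-B(1+|x|)^{p-2}.\tag{3.10}$$

If $\rho<1$, the same holds for $s=0$, that is, for every Blackwell optimal policy. The constants depend only on $h$, $R$, the service distributions and a positive lower bound for the arrival rates at the entrances.

*Proof*

Let $Q(m)$ be the least $Q\geq0$ such that $A_j(x)\leq C_0\omega(x)(Q+g_j(x))^2$ whenever $1+|x|\leq m$ and $x_j\geq1$. By (2.10), $Q(m)\leq Cm$.

Take $H=4C_1^2C_0$. For such $x$ and $j$, put

$$L=g_j(x)+\max\Big\{L_0(H),\ \frac{Q(C_1m)}{2C_1}\Big\}.$$

Then (3.2) holds, so lemma 3.4 gives

$$Q(m)\leq\max\Big\{L_0(H),\ \frac{Q(C_1m)}{2C_1}\Big\}.$$

After $n$ iterations, $Q(m)\leq\max\{L_0(H),2^{-n}Cm\}$. Hence $Q(m)\leq L_0(H)$ for all $m$. This proves the upper bound in (3.9).

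For the lower bound we may assume that $|x|$ is large and $g_k(x)>0$. Let $j$ have the largest index, so that $x_j\geq1$. By (2.3), $A_k\geq Y_{jk}-P_kA_j$. The upper bound and lemma 2.1(b) give $P_kA_j(x)\leq C\omega(x)$. Now (2.4) completes the proof of (3.9).

Inequality (3.10) follows at once for $s>0$. For $s=0$, let $s\downarrow0$ in (3.9) and use lemma 2.5. □

*Remark*

For large $|x|$, inequality (3.10) forces $x_k\geq c|x|$. Each job added to queue $k$ then raises $\psi_k$ by at least $c\omega(x)$, and raises no other index. Thus a bounded number of additional jobs gives any optimally served queue the largest index. For bounded $|x|$ this is trivially true.

## 4. The switching surfaces for quadratic costs

In this section $h_l(y)=a_ly^2+a_l'y$, with $a_l>0$ and $a_l'\geq0$, so that $\omega=1$. We fix two entrances $j\neq k$. When $R=0$, these can be any two queues.

By (2.5), $Y=Y_{jk}$ is affine, and we extend it to $\mathbb Z^K$. For example, if $R=0$ and $s=0$, then

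$$\begin{aligned}Y(x)={}&\beta_k[a_j(2x_j-1+2\lambda_j\beta_j)+a_j']+a_j\lambda_jES_k^2\\&-\beta_j[a_k(2x_k-1+2\lambda_k\beta_k)+a_k']-a_k\lambda_kES_j^2.\end{aligned}$$

The random variables

$$\xi_j=Y(x+\Delta_j)-Y(x),\qquad \xi_k=Y(x)-Y(x+\Delta_k)$$

do not depend on $x$. For $l=j,k$, let $(S_l^{(n)},\xi_l^{(n)})$ be the sum of $n$ independent copies of $(S_l,\xi_l)$. Define

$$m_l=\sum_{n\geq1}\frac1n\,E\Big[e^{-sS_l^{(n)}}\big(\xi_l^{(n)}\big)^+\Big],\qquad \Theta(x)=Y(x)+m_j-m_k.\tag{4.1}$$

We shall show that the optimal switching surface is asymptotic to the hyperplane $\Theta=0$.

From (2.2) and (2.5),

$$\xi_j\leq2\phi_j\phi_k\big[b_ka_j(N_j(S_j)-1)-b_ja_kN_k(S_j)\big],$$

and symmetrically for $\xi_k$. Since $\lambda_j\beta_j\leq1$ and $\lambda_k\geq c$, both variables have mean at most $-c$. They also have exponential moments. Hence there is a constant $\theta>0$, which we take small, such that

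$$Ee^{\theta\xi_l}\leq1-c,\qquad E[e^{-sS_l};\ \xi_l\leq-t]\geq c(t)>0\quad(t>0).\tag{4.2}$$

In particular, the series in (4.1) converge geometrically. Thus $m_l$ is bounded and continuous in $s\in[0,1]$.

On functions of $y=Y(x)$, the operators $P_j$ and $P_k$ act as convolutions with defective measures. We first solve (2.3) on the real line.

LEMMA 4.1

Let $s>0$ and $y^*=m_k-m_j$. There are functions $\bar A_j,\bar A_k$ on $\mathbb R$ with

$$(I-P_j)\bar A_k(y)-(I-P_k)\bar A_j(y)=y.$$

They satisfy $\bar A_k=0$ on $(-\infty,y^*]$, $\bar A_j=0$ on $[y^*,\infty)$, and

$$(y-y^*)^+\leq\bar A_k(y)\leq C(1+y^2),\qquad (y^*-y)^+\leq\bar A_j(y)\leq C(1+y^2).$$

*Proof*

We use the Wiener–Hopf factorization and Spitzer's formula, cf. Feller [9, chapters XII and XVIII]. They give

$$I-P_l=(I-U_l)(I-V_l),$$

where $U_l$ and $V_l$ average over the ascending and descending ladder heights of the killed walk. Take strict ladder heights for $U_j$ and $V_k$, and weak ones for $V_j$ and $U_k$.

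Let $M_l$ be the maximum of the walk with steps $\xi_l$, killed at rate $s$ during its services, and put $q_l=P(M_l=0)$. Then $EM_l=m_l$. The masses of $U_j$ and $V_k$ are $1-q_j$ and $1-q_k$, and

$$(I-U_j)^{-1}u(y)=q_j^{-1}Eu(y+M_j),\qquad (I-V_k)^{-1}u(y)=q_k^{-1}Eu(y-M_k).$$

For $s>0$, all these operators and the inverses of all four factors are convolutions with measures having finite moments. They therefore commute on functions of polynomial growth.

The function $F(y)=(y-y^*)/(q_jq_k)$ satisfies $(I-U_j)(I-V_k)F(y)=y$. Set

$$\bar A_k=(I-V_j)^{-1}(I-V_k)F^+,\qquad \bar A_j=(I-U_k)^{-1}(I-U_j)F^-.$$

The required equation follows from $F=F^+-F^-$.

The operators $V_l$ only evaluate a function to the left of $y$, and $F^+$ is nondecreasing. Hence $q_kF^+\leq(I-V_k)F^+\leq F^+$. This gives the support of $\bar A_k$ and its lower bound.

By (4.2), the unkilled walk ever rises by more than one with probability at most $e^{-\theta}$. Thus $q_l\geq P(\xi_l\leq-1)(1-e^{-\theta})\geq c$. Also, $V_j$ puts mass at least $c$ on $(-\infty,-1]$, so its renewal measure puts mass at most $C(1+t)$ on $[-t,0]$. This gives the upper bound. The argument for $\bar A_j$ is symmetric. □

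The distance of a state from the boundary and from ties with a third queue is measured by

$$D(x)=\min\{x_j,\ x_k,\ g_l(x)\ (l\neq j,k)\}.$$

THEOREM 4.2

Let assumption 1 hold, let the costs be quadratic as above, and let $j\neq k$ be entrances. Let $0\leq s\leq1$, with $\rho<1$ if $s=0$. There are constants $c,C>0$, uniform as in theorem 3.5, such that in every state with $D(x)\geq C$:

(a) if $\Theta(x)>Ce^{-cD(x)}$, the only $s$-optimal action is $j$;

(b) if $\Theta(x)<-Ce^{-cD(x)}$, the only $s$-optimal action is $k$.

*Proof*

First let $s>0$. By (2.4), choose a constant $M>|y^*|$ such that $Y>M$ implies $g_k>B+1$, and $Y<-M$ implies $g_j>B+1$. Put

$$\Omega=\{y\in\mathbb N_0^K:\ y_j,y_k\geq1,\ g_l(y)>B\text{ for }l\neq j,k\}.$$

By theorem 3.5, $\min(A_j,A_k)=0$ on $\Omega$.

For $l=j,k$, let $u_l(y)=|A_l(y)-\bar A_l(Y(y))|$ on the states with $y_l\geq1$, and let $u_l=0$ elsewhere in $\mathbb Z^K$. On $\Omega$, the function $u_k$ vanishes where $Y<-M$, and $u_j$ vanishes where $Y>M$.

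On $\Omega$, each of the pairs $(A_k,A_j)$ and $(\bar A_k,\bar A_j)$ consists of the positive and negative parts of one number. Therefore $(A_k-\bar A_k)(A_j-\bar A_j)\leq0$ there. Subtracting the equation of lemma 4.1 from (2.3) gives

$$u_k+u_j\leq P_ju_k+P_ku_j\qquad\text{on }\Omega.\tag{4.3}$$

Fix $x$ with $|Y(x)|\leq M$ and $D(x)$ large. We sum (4.3) against the weight

$$w(y)=\varphi(Y(y))\,e^{-\theta'|y-x|},\qquad \varphi(t)=e^{-\theta(|t|-M)^+}.$$

For $t\geq-M$ we have $E\varphi(t-\xi_j)\leq(1-c)\varphi(t)$. When $t\geq M$ this follows from the first part of (4.2). When $|t|\leq M$ it follows from $\varphi\leq1$ and $P(\xi_j\leq-2M-1)\geq c$.

The factor $e^{-\theta'|y-x|}$ increases the corresponding ratio for $w$ by at most $E[e^{\theta|\xi_j|}(e^{\theta'|\Delta_j|}-1)]$. For a small constant $\theta'>0$, therefore,

$$Ew(y-\Delta_j)\leq(1-c)w(y)\qquad\text{if }Y(y)\geq-M.$$

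In the same way, $Ew(y-\Delta_k)\leq(1-c)w(y)$ if $Y(y)\leq M$. Both expectations are at most $Cw(y)$ everywhere.

The gaps of $j$ and $k$ at $x$ are bounded. Hence (3.9) and lemma 4.1 give $u_l(y)\leq C(1+|y-x|)^2$, and all the sums below converge. From (4.3),

$$\sum_\Omega w(u_j+u_k)\leq(1-c)\sum_\Omega w(u_j+u_k)+C\sum_{\mathbb N_0^K\setminus\Omega}w(u_j+u_k).$$

Every state outside $\Omega$ is at distance at least $cD(x)$ from $x$. Since $w(x)=1$, we obtain $u_j(x)+u_k(x)\leq Ce^{-cD(x)}$.

Combine this with lemma 4.1, and use (3.9) when $Y(x)>M$. For all $x$ with $D(x)$ large we get

$$A_k(x)\geq\min\{c,\ \Theta(x)-Ce^{-cD(x)}\}.$$

By (3.9), also $A_l(x)\geq c$ for every available $l\neq j,k$. This proves (a) for $s>0$. For $s=0$, let $s\downarrow0$ in these inequalities and use lemma 2.5. Part (b) is symmetric. □

## 5. Strong Blackwell optimality

A strongly Blackwell optimal policy must respect the switching surfaces of all small interest rates at once. The first obstacle is that the index (2.2) depends on $s$.

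THEOREM 5.1

Let assumptions 1 and 2 hold with $\rho<1$. If a strongly Blackwell optimal policy exists, then

$$b_j(s)/\beta_j=b_k(s)/\beta_k\qquad\text{for all }j,k\text{ and }s>0.\tag{5.1}$$

Equivalently, every service time is distributed as a geometric sum of independent copies of the one with the smallest mean. In particular, no such policy exists if the service times are deterministic and not all equal.

*Proof*

Suppose that (5.1) fails. By analyticity, there are arbitrarily small $s$ for which some pair $j,k$ and some $\theta>1$ satisfy $b_j(s)/\beta_j>\theta\,b_k(s)/\beta_k$.

Put $u_j=\theta\beta_j$ and $u_k=\beta_k$, and take the other $u_l$ positive and small. For large $t$, solve $\nabla h(y)=t(I-R)^{-1}u$ and round $y$ to a state $x$. Then

$$b_l\psi_l(x)=tu_l+O(\omega(x)),\qquad t/\omega(x)\to\infty.$$

At interest rate zero, all gaps except that of $j$ tend to infinity. At interest rate $s$, all gaps except that of $k$ tend to infinity. By theorem 3.5, no Blackwell optimal policy is $s$-optimal.

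Finally, if $q=\beta_k/\beta_j\leq1$, then (5.1) says that $\phi_j=q\phi_k/(1-(1-q)\phi_k)$. This is the transform of a geometric sum. □

Exponential service times satisfy (5.1), since then $b_l=\beta_l$. In that case the shift decides.

Consider $K=2$ and $R=0$, with quadratic costs and exponential services of rates $\mu_1,\mu_2$. Put $\alpha_l=\mu_la_l$. Formulas (2.5) and (4.1) become

$$\Theta(x)=\frac{2\,[\alpha_1x_1-\alpha_2x_2+\vartheta(s)]}{(\mu_1+s)(\mu_2+s)},$$

where

$$\begin{aligned}\vartheta(s)={}&\tfrac12\big[\mu_1(a_1'-a_1)-\mu_2(a_2'-a_2)\big]\\&+(\alpha_1\lambda_1-\alpha_2\lambda_2)\Big(\frac1{\mu_1+s}+\frac1{\mu_2+s}\Big)+\chi_1(s)-\chi_2(s)\end{aligned}$$

and

$$\chi_1(s)=\sum_{n\geq1}\ \sum_{i,m\geq0}\frac{(n+i+m-1)!}{n!\,i!\,m!}\,\frac{\mu_1^n\lambda_1^i\lambda_2^m\,\big(\alpha_1(i-n)-\alpha_2m\big)^+}{(s+\mu_1+\lambda_1+\lambda_2)^{n+i+m}}.$$

Here $i$ and $m$ count the arrivals to the two queues during $n$ services at queue 1. The function $\chi_2$ is obtained by exchanging the subscripts.

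THEOREM 5.2

Consider this two-class exponential model with quadratic costs and $\rho<1$.

(a) If $\alpha_1/\alpha_2$ is irrational, there is no strongly Blackwell optimal policy.

(b) If $\alpha_1/\alpha_2$ is rational and $\vartheta(0)\notin\alpha_1\mathbb Z+\alpha_2\mathbb Z$, there is a strongly Blackwell optimal policy. Outside a finite set of states it serves queue 1 exactly when $\alpha_1x_1-\alpha_2x_2+\vartheta(0)>0$.

*Proof*

(a) Assume $\alpha_1>\alpha_2$. The function $\vartheta$ is analytic on $(0,\infty)$, and we first show that it is not constant.

The nonzero terms of $\chi_1$ of order at most four are among $(n,i,m)=(1,2,0)$, $(1,3,0)$ and $(1,2,1)$. Thus, as $s\to\infty$,

$$\chi_1(s)=\alpha_1\mu_1\lambda_1^2\Big\{s^{-3}+\big[2\lambda_1+3\lambda_2(1-\alpha_2/\alpha_1)^+-3(\mu_1+\lambda_1+\lambda_2)\big]s^{-4}+O(s^{-5})\Big\},$$

and symmetrically for $\chi_2$. If $\vartheta$ were constant, the coefficients of $s^{-1}$, $s^{-3}$ and $s^{-4}$ would give, in turn,

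$$\alpha_1\lambda_1=\alpha_2\lambda_2,\qquad \mu_1\lambda_1=\mu_2\lambda_2,\qquad \lambda_2-\lambda_1=3(\mu_1-\mu_2).$$

The first two equations give $\lambda_2/\lambda_1=\mu_1/\mu_2>1$. The third then gives $\lambda_1=3\mu_2$. Hence $\lambda_2>\mu_2$, contradicting $\rho<1$.

So every interval $(0,s_0]$ contains rates $s$ and $s'$ with $\vartheta(s)<\vartheta(s')$. Since $\alpha_1/\alpha_2$ is irrational, there are states with both coordinates arbitrarily large for which $\alpha_2x_2-\alpha_1x_1$ lies in the middle third of $(\vartheta(s),\vartheta(s'))$. By theorem 4.2, such a state has the unique $s$-optimal action 2 and the unique $s'$-optimal action 1.

(b) The set $\alpha_1\mathbb Z+\alpha_2\mathbb Z$ is discrete and $\vartheta$ is continuous at zero. Hence, for small $s$, the sign of $\Theta(x)$ does not depend on $s$, and $|\Theta(x)|$ is bounded away from zero.

Use theorem 4.2 where both queues are long, and theorem 3.5 where only one is. We obtain a finite set $E_0$ outside which, for all small $s$, the stated action is the only $s$-optimal one.

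Only finitely many stationary deterministic policies take the stated action outside $E_0$. One of them, say $f$, is $s$-optimal along a sequence $s\downarrow0$. For $x\in E_0$ and each available $k$, the function

$$\kappa_k(x)+P_kv^f(x)-v^f(x)$$

has a convergent Laurent series in $s$, by [8]. It is nonnegative along the sequence, and hence for all small $s$.

There are finitely many such functions. For all small $s$, a telescoping sum as in (2.1) therefore shows that $f$ is at least as good as every stationary policy that agrees with it outside $E_0$. These include an $s$-optimal policy, so $f$ is $s$-optimal. □
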